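# Bootstrap moments and the bootstrap information criterion in singular and misspecified analytic models

Claude

*Autonomous unpublished manuscript*

**Summary:** We determine the asymptotic behavior of the bootstrap information criterion (EIC) when the loss is analytic in the parameter, with an envelope having all moments, and the parameter set is compact and subanalytic. Identifiability, a nonsingular Hessian and correct specification are not assumed. Unless it is smaller than every power of $n$, the bias of the minimized empirical risk is asymptotic to a multiple of $n^{-\alpha}$ for a rational $\alpha\ge1/2$. In that case the mean of its bootstrap estimator is asymptotically $2^{\alpha-1}$ times the bias. We find the limit laws of this estimator and of the bootstrap moments of linear functionals of the fitted loss, and characterize their consistency. A combination of two smaller resample sizes estimates the bias consistently for every value of $\alpha$. Applications include nonlinear quantile regression with an analytic conditional density and univariate normal location mixtures with bounded means.

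*AMS 2020 subject classification:* 62F40, 62E20, 62B10

*Key words and phrases:* Bootstrap, information criterion, M-estimator, misspecification, moment convergence, singular model

## 1 Introduction

The minimized empirical risk of a fitted model underestimates its true risk. Efron (1983) proposed to estimate this bias by resampling, and Ishiguro et al. (1997) based the extended information criterion (EIC) on the same idea. Since EIC requires no derivatives and no matrix inversion, it can be computed for mixtures, factor models and neural networks, where the classical bias formulas break down. This paper asks what it estimates in such models.

The standard justifications concern regular models. Shibata (1997) related bootstrap criteria to the classical ones. Kato (2011) proved that a bootstrap M-estimator is uniformly integrable when the risk grows quadratically around a unique minimizer and an entropy and moment condition holds. Given distributional consistency, he deduced the consistency of bootstrap moments and outlined that of the EIC bias estimator. Arlot (2009) analyzed resampling penalties for regressograms. Huang (2026) proposed a correction of cross-validation type whose shrinking factor is matched to the order of the bias.

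Outside regular models, even that order is not known in general. Watanabe (2009, Sec. 6.4) used resolution of singularities to obtain expansions of order $n^{-1}$ for maximum likelihood in correctly specified analytic models. Extensions of his theory to misspecified models require the variance of the excess loss to be controlled by its mean. For Bayesian estimation, Watanabe (2010) gave an example where such a condition fails and the rate changes, and Nagayasu and Watanabe (2022) studied models with several optimal distributions. To our knowledge, there is no result covering all analytic models, for either the estimator or its bootstrap version.

We give such a result. Suppose that the loss is analytic in the parameter, with an envelope having all moments, and that the parameter set is compact and subanalytic (for instance, semialgebraic). Apart from a degenerate case in which the bias $b_n$ is smaller than every power of $n$, we prove the following.

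1. The bias is asymptotic to a positive multiple of $n^{-\alpha}$, with $\alpha\ge1/2$ rational and no logarithmic factor. Every such $\alpha$ occurs.
2. The bootstrap estimator $\hat b_n^*$ satisfies $E\hat b_n^*/b_n\to2^{\alpha-1}$. Thus EIC removes the leading bias exactly when $\alpha=1$, however singular the model is.
3. The estimator $\hat b^*_n$ is consistent if and only if a certain limit functional is a quadratic form. The same condition characterizes the consistency of the bootstrap second moments of all linear functionals of the fitted loss.
4. Resamples of sizes $n^{1/3}$ and $n^{2/3}$ yield an estimator of $b_n$ whose relative error tends to zero, without knowledge of $\alpha$.

All limits are taken with the model and the distribution fixed.

Several ideas in the proof have precedents. Standardized scores are basic to the theory of unidentifiable models (Dacunha-Castelle and Gassiat, 1999; Liu and Shao, 2003), and Gassiat and van Handel (2014) bounded their entropy for location mixtures. Drton (2009) used semialgebraic geometry to obtain limits of likelihood ratios at singularities. Shapiro (1991) applied the delta method to optimal values, which corresponds to our case $\alpha=1/2$. Dümbgen (1993) and Fang and Santos (2019) related bootstrap failure to nonlinearity of a first derivative. Bertail et al. (1999) estimated unknown rates from several subsample sizes. The new step is to show that the optimal value of an analytic problem has, outside the degenerate case, a nonzero derivative of some rational order, in a norm in which the empirical process converges.

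Section 2 contains the main theorem and its proof. Section 3 treats quantile regression, likelihood models and normal mixtures.

## 2 Main result

Let $X_1,\dots,X_n$ be independent with distribution $P$, and write $\|\cdot\|$ for the norm of $L^2(P)$. Let $\Theta\subset\mathbb R^d$ be compact. The loss $m_\theta(x)$ is measurable in $x$ and continuous in $\theta$, and $\sup_\theta|m_\theta|\in L^2(P)$. Let $P_n$ be the empirical measure of the sample and $P_k^*$ that of $k$ independent draws from $P_n$. Let $\hat\theta_n$ and $\hat\theta_k^*$ be any measurable minimizers of $P_nm_\theta$ and $P_k^*m_\theta$. With $E_*$ denoting expectation given the sample, the bias and its bootstrap estimator are

$$b_n:=E[(P-P_n)m_{\hat\theta_n}],\qquad \hat b_k^*:=E_*[(P_n-P_k^*)m_{\hat\theta_k^*}].$$

Both are nonnegative. Up to normalization, EIC is $P_nm_{\hat\theta_n}+\hat b_n^*$.

Fix any minimizer $\theta_0$ of $Pm_\theta$, and put

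$$D(\theta):=P(m_\theta-m_{\theta_0}),\qquad f_\theta:=m_\theta-m_{\theta_0}-D(\theta),\qquad s(r):=\max\{\|f_\theta\|:D(\theta)\le r\}.$$

We discard $P$-null sets without comment. By continuity and separability, we may then assume that $f_\theta\equiv0$ whenever $\|f_\theta\|=0$. The standardized class

$$\mathcal F:=\{f_\theta/\|f_\theta\|:\|f_\theta\|>0\}$$

is assumed to be nonempty, since otherwise there is no bias.

As $\theta$ need not be identified, we study the functionals

$$\psi_e(\theta):=P(ef_\theta),\qquad e\in L^2(P).$$

For example, consider least squares, $m_\theta=(y-g_\theta(z))^2/2$, with $\operatorname{Var}(Y|z)$ bounded away from zero. For bounded $w$, the choice $e=-w(z)(y-E[Y|z])/\operatorname{Var}(Y|z)$ gives the weighted average prediction $E[w(Z)g_\theta(Z)]$, up to an additive constant.

We call a family of real functions $\{g_\theta:\theta\in\Theta\}$ *analytic* if there are an open set $U\subset\mathbb C^d$ containing $\Theta$ and a function $H\ge1$, with $PH^p<\infty$ for all $p$, such that the following holds. For every $x$, the map $\theta\mapsto g_\theta(x)$ has a holomorphic extension to $U$ bounded by $H(x)$, and the extension is measurable in $x$.

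The first lemma shows that such a family stays small after standardization, whatever the set on which it vanishes. Throughout, $C$ denotes a constant that may change from line to line.

**Lemma 2.1** *Let $\{g_\theta\}$ be analytic. There are constants $C$ and $v$ such that, outside a single null set:*

*(a) $|g_\theta|\le C\|g_\theta\|H$ for all $\theta\in\Theta$;*

*(b) for $0<\epsilon<1$, the class $\{g_\theta/\|g_\theta\|:\|g_\theta\|>0\}$ can be split into at most $C\epsilon^{-v}$ parts, within each of which any two functions differ pointwise by at most $\epsilon H$.*

**Proof:** By compactness, it suffices to work near a point $\theta_1\in\Theta$. For $e\in L^2(P)$, the function $a_e(\theta):=P(eg_\theta)$ is holomorphic on $U$. Let $I$ be the ideal generated by these functions in the ring of holomorphic germs at $\theta_1$. This ring is Noetherian, so $I$ is generated by finitely many $a_j:=a_{e_j}$, $j=1,\dots,J$, with $\|e_j\|\le1$. In particular, $|a_j(\theta)|\le\|g_\theta\|$ on $\Theta$.

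By Krull's intersection theorem, $I=\bigcap_l(I+\mathfrak m^l)$, where $\mathfrak m$ is the maximal ideal. Hence $I$ is the common kernel of countably many functionals $L$, each a finite linear combination of Taylor coefficients at $\theta_1$. For each of them, $x\mapsto Lg_\cdot(x)$ is bounded by a multiple of $H$, and $P(e\,Lg_\cdot)=La_e=0$ for every $e$. So this function vanishes almost everywhere. Consequently, for almost every $x$, the function $g_\cdot(x)$ lies in the Banach space $\mathcal A$ of bounded holomorphic functions on $U$ whose germ belongs to $I$.

We next need a form of Cartan's theorem on division with bounds (see Gunning and Rossi, 1965, Ch. II), which we prove directly. For large $l$, let $U_l\subset U$ be the complex ball with center $\theta_1$ and radius $1/l$. Let $\mathcal A_l$ consist of the members of $\mathcal A$ that equal $\sum_ja_jh_j$ on $U_l$ for some holomorphic $h_j$ bounded by $l$. These sets are convex and symmetric, cover $\mathcal A$, and are closed by Montel's theorem. By Baire's theorem, one of them contains a neighborhood of zero. For this $l$,

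$$g_\theta(x)=\sum_{j=1}^Ja_j(\theta)h_j(\theta,x),\qquad |h_j(\theta,x)|\le CH(x),\qquad\theta\in U_l,$$

with $h_j(\cdot,x)$ holomorphic. No measurability of $h_j$ in $x$ is needed. This proves (a).

By Cauchy's estimate, $h_j(\cdot,x)$ is $CH(x)$-Lipschitz on $U_{2l}$. Moreover, $g_\theta/\|g_\theta\|=\sum_jc_jh_j(\theta,\cdot)$ with $c_j=a_j(\theta)/\|g_\theta\|\in[-1,1]$. Splitting the bounded set of pairs $(c,\theta)$ into small cubes proves (b). $\square$

We also use subanalytic geometry. Subanalytic sets are, locally, projections of bounded sets described by finitely many analytic equations and inequalities. They include all semialgebraic sets. A bounded function on a bounded set is subanalytic if its graph is. We need three facts (see van den Dries and Miller, 1996).

* A function that is real analytic near a compact subanalytic set is subanalytic on that set.
* Bounded subanalytic functions are closed under sums, products, maxima and suprema over bounded subanalytic families of sets.
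* A bounded subanalytic function on $(0,1)$ either vanishes near zero or is asymptotic to $ct^\beta$ as $t\downarrow0$, with $c\ne0$ and $\beta\ge0$ rational.

The theorem is stated under two conditions that also allow non-smooth losses.

**(i)** The class $\mathcal F$ has an envelope $F$ with all moments. For some $C$ and $v$, its covering numbers satisfy $N(\epsilon\|F\|_{Q,2},\mathcal F,L^2(Q))\le C\epsilon^{-v}$ for all $0<\epsilon<1$ and all finitely supported probability measures $Q$.

**(ii)** The set $\Theta$ and the function $D$ are subanalytic, and so is $\psi_e$ for every $e$ in a dense subset of $L^2(P)$.

Under (i), $\mathcal F$ is a Donsker class (van der Vaart and Wellner, 1996, Theorem 2.5.2). Let $G$ and $G^*$ be independent copies of the limiting Gaussian element of $\ell^\infty(\mathcal F)$, and write $\|\cdot\|_{\mathcal F}$ for the supremum norm. We identify $e\in L^2(P)$ with the element $f\mapsto P(ef)$ of $\ell^\infty(\mathcal F)$. These elements form the Cameron–Martin space of $G$. Their closure $\mathbb B$ is a separable Banach space and is the support of $G$ (Bogachev, 1998, Theorem 3.6.1).

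For $\xi\in\ell^\infty(\mathcal F)$, put $\xi(f_\theta):=\|f_\theta\|\,\xi(f_\theta/\|f_\theta\|)$, with $\xi(0):=0$, and define

$$\Psi(\xi):=\sup_{\theta\in\Theta}\{\xi(f_\theta)-D(\theta)\}.$$

**Theorem 2.2** *Suppose that (i) and (ii) hold. If $s(r)=O(r)$ as $r\downarrow0$, then $b_n$ and $E\hat b_n^*$ are $O(n^{-p})$ for every $p$. Otherwise $s(r)\asymp r^\kappa$ for a rational $\kappa\in[0,1)$. In this case put $\alpha:=1/(2-2\kappa)$. The limit*

$$\Phi(\xi):=\lim_{t\downarrow0}t^{-2\alpha}\Psi(t\xi)$$

*exists for all $\xi\in\mathbb B$, it has a Gâteaux derivative $\Phi'$ almost surely at $G$ and at $G+G^*$, and $\gamma:=E\Phi(G)\in(0,\infty)$. Moreover, the following hold for every $e\in L^2(P)$. In (a) and (b), all moments converge as well.*

*(a) We have $b_n\sim2\alpha\gamma\,n^{-\alpha}$, and*

$$n^\alpha\big(P_n(m_{\theta_0}-m_{\hat\theta_n}),\,D(\hat\theta_n)\big)\xrightarrow{d}(1,\,2\alpha-1)\,\Phi(G),\qquad n^{\alpha-1/2}\psi_e(\hat\theta_n)\xrightarrow{d}\Phi'(G)e.$$

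*(b) Put $T^*_{n,e}:=n^{\alpha-1/2}\{\psi_e(\hat\theta_n^*)-\psi_e(\hat\theta_n)\}$. For every positive integer $p$,*

$$n^\alpha\hat b_n^*\xrightarrow{d}E[\Phi'(G+G^*)G^*\mid G],\qquad E_*[(T^*_{n,e})^p]\xrightarrow{d}E[\{\Phi'(G+G^*)e-\Phi'(G)e\}^p\mid G].$$

*Furthermore,*

$$E\hat b_n^*/b_n\to2^{\alpha-1}.$$

*(c) The following are equivalent:*

1. *$n^\alpha\hat b_n^*$ converges in probability to a constant;*
2. *for every $e\in L^2(P)$, $E_*[(T_{n,e}^*)^2]$ converges in probability to a constant;*
3. *$\Phi$ is a quadratic form.*

*When they hold, $\alpha=1$, $\hat b_n^*/b_n\to1$ in probability, and the bootstrap moments in (b) converge to the moments of the normal variable $\Phi'(G)e$.*

*(d) Let $k_1:=\lfloor n^{1/3}\rfloor$ and $k_2:=\lfloor n^{2/3}\rfloor$, and put $\tilde b_n:=(\hat b^*_{k_2})^2/\hat b^*_{k_1}$, or zero if the denominator vanishes. Then $\tilde b_n/b_n\to1$ in probability. If $\operatorname{Var}(\Phi'(G)e)>0$, the same holds with $\hat b_k^*$ replaced by $\operatorname{Var}_*\psi_e(\hat\theta_k^*)$ and $b_n$ by $\operatorname{Var}\psi_e(\hat\theta_n)$.*

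**Remark 2.3** Both conditions hold whenever $\Theta$ is compact and subanalytic and $\{m_\theta\}$ is analytic. Indeed, $\{f_\theta\}$ is then analytic, so Lemma 2.1 gives (i). The functions $D$ and $\psi_e$ extend holomorphically to $U$, which gives (ii). This covers, for example, networks of any depth with hyperbolic tangent activations, bounded inputs and weights in a box, under logistic loss or under squared loss with a response having all moments.

Before the proof, we illustrate the three kinds of behavior. In a regular model with Hessian $A$ and score covariance $B$, the functional $\Phi$ is quadratic and $2\gamma=\operatorname{tr}(BA^{-1})$. This is the situation of Kato (2011, Sec. 3.2).

Now let $P$ be standard normal and $m_\theta(x)=|x-\theta|^2/2$. For $\Theta=[0,1]$, we get $\Phi(\xi)=\xi_+^2/2$. Then $nb_n\to1/2$, while $n\hat b_n^*$ is asymptotically uniform on $(0,1)$. The bias estimator has the right mean but is inconsistent.

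In the plane, the smooth curve $\Theta=\{(t,t^2/2-1):|t|\le1\}$ gives $D=t^4/8$ and $\alpha=2/3$. Here EIC removes only the fraction $2^{-1/3}$ of the bias. More generally, let $\theta_0=(1,0)$, let $\kappa\in(0,1)$ be rational, and take

$$\Theta=\{\theta:|\theta-\theta_0|\le1,\ |\theta|^2-1\ge2|\theta-\theta_0|^{1/\kappa}\}.$$

Then $D(\theta)=(|\theta|^2-1)/2$ and $\|f_\theta\|=|\theta-\theta_0|$, so $s(r)=r^\kappa$ for small $r$. The unit circle gives $\kappa=0$. Thus every rational $\alpha\ge1/2$ occurs.

**Proof of Theorem 2.2:**

*Step 1: power laws.* By (i), $\mathcal F$ is totally bounded in $L^2(P)$. Choose $e_1,\dots,e_J$ from the dense set in (ii) so that every member of $\mathcal F$ is within $1/2$ of one of them. Then

$$\|f_\theta\|/2\le\max_j\psi_{e_j}(\theta)\le C\|f_\theta\|.$$

Hence $s$ is comparable to a subanalytic function. For $e$ in the dense set, $\Psi(te)=\max_\theta\{t\psi_e(\theta)-D(\theta)\}$ is subanalytic in $t\in(0,1)$. We obtain:

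**(P)** Either $s$ vanishes near zero or $s(r)\asymp r^\kappa$ for a rational $\kappa\ge0$. For each $e$ in a dense subset of $L^2(P)$, $\Psi(te)$ either vanishes for small $t>0$ or is asymptotic to a multiple of a power of $t$.

Condition (ii) is used only through (P).

If $\kappa<1$, then $\|f_\theta\|\le CD(\theta)^\kappa$ on $\Theta$, with $0^0=1$. Therefore

$$0\le\Psi(\xi)\le\sup_{r\ge0}\{C\|\xi\|_{\mathcal F}\,r^\kappa-r\}\le C\|\xi\|_{\mathcal F}^{2\alpha}.\tag{2.1}$$

If $s(r)=O(r)$, then $\|f_\theta\|\le CD(\theta)$, so $\Psi$ vanishes near the origin. Since also $\Psi(\xi)\le C\|\xi\|_{\mathcal F}$, the final bound in (2.1) then holds for every $\alpha\ge1/2$.

*Step 2: moment bounds.* Let $k=n$, or let $k\to\infty$ with $k/n\to0$. Put

$$G_n:=\sqrt n(P-P_n),\qquad G_k^*:=\sqrt k(P_n-P_k^*),\qquad W_n:=\sqrt{k/n}\,G_n+G_k^*.$$

As in Kato (2011), we apply Theorem 2.14.1 of van der Vaart and Wellner (1996) both unconditionally and conditionally on the sample. For $p\ge2$ it gives

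$$E\|G_n\|_{\mathcal F}^p\le C\,PF^p,\qquad E_*\|G_k^*\|_{\mathcal F}^p\le C\,P_nF^p.\tag{2.2}$$

We have

$$n^{-1/2}G_n(f_\theta)-D(\theta)=P_n(m_{\theta_0}-m_\theta),\qquad k^{-1/2}W_n(f_\theta)-D(\theta)=P_k^*(m_{\theta_0}-m_\theta).$$

Thus $\hat\theta_n$ attains the supremum in $\Psi(G_n/\sqrt n)$, and $\hat\theta_k^*$ attains that in $\Psi(W_n/\sqrt k)$.

Put $\Phi_k(\xi):=k^\alpha\Psi(\xi/\sqrt k)$. If $\theta$ attains the supremum in $\Psi(\xi/\sqrt k)$, then for every $\zeta$ and every $t>0$,

$$\frac{\Phi_k(\xi)-\Phi_k(\xi-t\zeta)}t\le k^{\alpha-1/2}\zeta(f_\theta)\le\frac{\Phi_k(\xi+t\zeta)-\Phi_k(\xi)}t.\tag{2.3}$$

By (2.1) and the choice $t=1$, the middle term is at most $C(\|\xi\|_{\mathcal F}+\|\zeta\|_{\mathcal F})^{2\alpha}$ in absolute value.

We use (2.3) with index $n$ for the pairs $(\xi,\zeta)=(G_n,G_n)$ and $(G_n,e)$, and with index $k$ for $(W_n,G_k^*)$ and $(W_n,e)$. The middle terms are

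$$\begin{aligned}
Y_1&=n^\alpha(P-P_n)f_{\hat\theta_n},&\qquad Y_2&=n^{\alpha-1/2}\psi_e(\hat\theta_n),\\
Y_3&=k^\alpha(P_n-P_k^*)f_{\hat\theta_k^*},&\qquad Y_4&=k^{\alpha-1/2}\psi_e(\hat\theta_k^*).
\end{aligned}$$

By (2.2), every moment of these variables is bounded in $n$. Also $EY_1=n^\alpha b_n$ and $E_*Y_3=k^\alpha\hat b_k^*$. This proves the assertion for $s(r)=O(r)$. From now on $\kappa<1$.

*Step 3: the limit functional.* The functions $\xi\mapsto t^{-2\alpha}\Psi(t\xi)$ are convex and, by (2.1), uniformly bounded on every ball. Hence they are uniformly Lipschitz on every ball. By (P) and (2.1), they converge as $t\downarrow0$ on a dense subset of $\mathbb B$. So they converge on all of $\mathbb B$, and

$$\Phi_k(\xi_k)\to\Phi(\xi)\quad\text{whenever }\xi_k\in\ell^\infty(\mathcal F)\text{ and }\xi_k\to\xi\in\mathbb B.\tag{2.4}$$

The limit is nonnegative, convex, locally Lipschitz and positively homogeneous of degree $2\alpha$.

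We show that $\Phi\not\equiv0$. Since $2\alpha\kappa=2\alpha-1$, there is a $c>0$ such that, for small $t$, some $\theta_t$ satisfies $D(\theta_t)\le t^{2\alpha}$ and $\|f_{\theta_t}\|\ge ct^{2\alpha-1}$. Along a sequence $t\to0$, the functions $f_{\theta_t}/\|f_{\theta_t}\|$ converge in $L^2(P)$ to a unit vector $e_0$. Evaluating the supremum at $\theta_t$ gives $\Phi(ae_0)\ge ac-1$ for all $a>0$. As $G$ has support $\mathbb B$, it follows that $\gamma>0$. It is finite by (2.1).

Let $\Gamma$ be the cone of points at which $\Phi$ is Gâteaux differentiable. A locally Lipschitz real function on a separable Banach space is Gâteaux differentiable almost everywhere for every nondegenerate Gaussian measure, centered or not (Phelps, 1978). Thus $\xi+tG\in\Gamma$ almost surely, for every $\xi\in\mathbb B$ and $t>0$.

By convexity, $\Phi'(\xi)\zeta$ lies between the two difference quotients of $\Phi$ corresponding to (2.3). It is therefore continuous in $\xi\in\Gamma$ and bounded in absolute value by $C(\|\xi\|_{\mathcal F}+\|\zeta\|_{\mathcal F})^{2\alpha}$. By homogeneity, $\Phi'$ has degree $2\alpha-1$, and

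$$\Phi'(\xi)\xi=2\alpha\Phi(\xi).\tag{2.5}$$

*Step 4: proof of (a), (b) and (d).* Take $L$ conditionally independent resamples. By the bootstrap central limit theorem for arbitrary resample sizes (van der Vaart and Wellner, 1996, Theorem 3.6.3), $G_n$ and the $L$ versions of $G_k^*$ converge jointly to independent copies of $G$. Let $\lambda:=\lim\sqrt{k/n}\in\{0,1\}$.

For fixed $t$, the outer terms in (2.3) converge jointly in distribution to the corresponding difference quotients of $\Phi$, by (2.4) and the extended continuous mapping theorem. As $t\downarrow0$, both limiting quotients tend almost surely to the derivative. Hence

$$(Y_1,Y_2,Y_3,Y_4)\xrightarrow{d}\big(\Phi'(G)G,\ \Phi'(G)e,\ \Phi'(\lambda G+G^*)G^*,\ \Phi'(\lambda G+G^*)e\big).$$

This holds jointly over the $L$ resamples and jointly with $\Phi_n(G_n)\xrightarrow{d}\Phi(G)$. Since $n^\alpha D(\hat\theta_n)=Y_1-\Phi_n(G_n)$, part (a) follows from (2.5) and Step 2.

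Let $S$ be a polynomial in $Y_1,\dots,Y_4$, and let $S_\infty$ be the same polynomial in their limits. The average of $S$ over the $L$ resamples differs from $E_*S$ by at most $C/\sqrt L$ in $L^2$ norm, uniformly in $n$. The same holds for $S_\infty$ and $E[S_\infty\mid G]$. Letting $n\to\infty$ and then $L\to\infty$ gives

$$E_*S\xrightarrow{d}E[S_\infty\mid G].$$

All moments converge, by Jensen's inequality and Step 2.

With $k=n$, this gives the limit laws in (b). By symmetry and (2.5),

$$E[\Phi'(G+G^*)G^*]=\tfrac12E[\Phi'(G+G^*)(G+G^*)]=\alpha E\Phi(\sqrt2\,G)=\alpha2^\alpha\gamma.$$

Dividing by $2\alpha\gamma$ completes the proof of (b).

With $k/n\to0$, the limits are constant:

$$k^\alpha\hat b_k^*\xrightarrow{p}2\alpha\gamma,\qquad k^{2\alpha-1}\operatorname{Var}_*\psi_e(\hat\theta^*_k)\xrightarrow{p}\operatorname{Var}(\Phi'(G)e).$$

Since $k_2^2/k_1\sim n$, part (d) follows from (a).

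*Step 5: proof of (c).* If $\Phi$ is a quadratic form, then $\alpha=1$ and $\Phi'$ is linear. Statements 1 and 2 and the final assertions then follow from (a) and (b).

Assume statement 1. The function $B(\xi):=E[\Phi'(\xi+G)G]$ is continuous on $\mathbb B$, by Step 3 and dominated convergence. By (b), it is constant on a set of full Gaussian measure, hence everywhere. For $t>0$,

$$\frac d{dt}E\Phi(\xi+tG)=t^{2\alpha-1}B(\xi/t)=t^{2\alpha-1}B(0)=2\alpha\gamma\,t^{2\alpha-1}.$$

Integration gives

$$E\Phi(\xi+G)=\Phi(\xi)+\gamma\qquad(\xi\in\mathbb B).$$

Averaging over $\xi=G^*$ yields $2^\alpha\gamma=2\gamma$, so $\alpha=1$. By the Cameron–Martin formula, the left side is smooth in $\xi$ on each finite-dimensional subspace of the Cameron–Martin space. A smooth function that is positively homogeneous of degree two is a quadratic form. So $\Phi$ satisfies the parallelogram law on a dense subspace, and by continuity on $\mathbb B$. This is statement 3.

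Finally, assume statement 2. Put $\Lambda_e(\xi):=\Phi'(\xi)e$ and $h:=2\alpha-1$. Some $\Lambda_e$ is nonconstant on $\Gamma$. Otherwise $\Phi'$ would be constant and $B\equiv0$, contrary to (b). Let $\Lambda$ be any nonconstant $\Lambda_e$.

The function $\xi\mapsto E\{\Lambda(\xi+G)-\Lambda(\xi)\}^2$ is continuous on $\Gamma$. By (b), it therefore equals a constant $\sigma^2$ on $\Gamma$. By homogeneity,

$$E\{\Lambda(\xi+tG)-\Lambda(\xi)\}^2=\sigma^2t^{2h}\qquad(\xi\in\Gamma,\ t>0).\tag{2.6}$$

Here $\sigma^2>0$, because $\Lambda$ is continuous and nonconstant on $\Gamma$. Letting $t\downarrow0$ shows that $h>0$. Then $0\in\Gamma$ and $\Lambda(0)=0$ by (2.1), so $\sigma^2=E\Lambda(G)^2$.

For $0<\rho<1$, let

$$R(\rho):=E\big[\Lambda(G^*)\,\Lambda\big(\rho G^*+\sqrt{1-\rho^2}\,G\big)\big].$$

By Mehler's formula, $R(\rho)=\sum_{j\ge0}a_j\rho^j$, where $a_j$ is the squared norm of the component of $\Lambda(G)$ in the $j$-th Wiener chaos. On the other hand, averaging (2.6) over $\xi=G^*$ with $t^2=\rho^{-2}-1$ gives

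$$R(\rho)=\frac{\sigma^2}2\Big[\rho^h+\rho^{-h}\{1-(1-\rho^2)^h\}\Big].$$

As $\rho\downarrow0$, this has exact order $\rho^{\min(h,2-h)}$. The exponent must be a nonnegative integer, so $h\in\{1,2\}$. If $h=2$, then $R\equiv\sigma^2$ and $\Lambda$ is constant, which is excluded. Thus $h=1$ and $R(\rho)=\sigma^2\rho$, so $\Lambda(G)$ lies in the first chaos.

It follows that $\Lambda((G+G^*)/\sqrt2)=\{\Lambda(G)+\Lambda(G^*)\}/\sqrt2$ almost surely. Since $h=1$, any constant $\Lambda_e$ is zero and satisfies the same identity. Using homogeneity and countably many $e$ that are dense in $\mathbb B$, we get

$$\Phi'(G+G^*)=\Phi'(G)+\Phi'(G^*)\quad\text{almost surely}.$$

Hence $E[\Phi'(G+G^*)G^*\mid G]=E[\Phi'(G^*)G^*]$ is constant, which is statement 1. $\square$

We comment on the conditions. Condition (i) corresponds to the entropy and envelope condition of Kato (2011), with the actual standard deviation $\|f_\theta\|$ in place of $|\theta-\theta_0|$. Condition (ii) replaces his quadratic growth condition and lets the model determine the rate. For regular models, his theorem requires fewer moments and no analyticity.

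Compactness and (i) are real restrictions. Without them, the likelihood ratio statistic can diverge even under correct specification (Fukumizu, 2003), and (i) typically fails for discontinuous criteria. We also make no claim that the convergence in (d) is uniform in $P$.

## 3 Applications

The check loss is not analytic, and the log likelihood of a normal mixture need not be analytic in the above sense. Both are convex functions of an analytic family, which is enough for condition (i).

**Lemma 3.1** *Let $\{g_\theta\}$ be analytic, and suppose that $m_\theta(x)-m_{\theta_0}(x)=\ell(x,g_\theta(x))$. Assume that $\ell(x,\cdot)$ is convex and $H(x)$-Lipschitz, that $\ell(x,0)=0$, and that $\|g_\theta\|\le C\|f_\theta\|$ on $\Theta$. Then (i) holds.*

**Proof:** With $u=\|g_\theta\|>0$ and $h=g_\theta/u$, we have $(m_\theta-m_{\theta_0})/u=\ell(\cdot,uh)/u$. By Lemma 2.1, these functions are bounded by $F_0:=CH^2$. Each is within $\epsilon H^2$ of a function of the same form in which $h$ is one of $C\epsilon^{-v}$ fixed functions.

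For fixed $h$, convexity makes $\ell(\cdot,uh)/u$ pointwise nondecreasing in $u$. If $f_1\le f_2$ are bounded by $F_0$, then $Q(f_2-f_1)^2\le2Q\{F_0(f_2-f_1)\}$. As $Q(F_0f)$ ranges over an interval of length at most $2QF_0^2$, such an ordered family is covered by $C\epsilon^{-2}$ balls of radius $\epsilon\|F_0\|_{Q,2}$.

Finally, the members of $\mathcal F$ are obtained from these functions by subtracting bounded constants and multiplying by bounded constants. Both operations preserve polynomial covering bounds. $\square$

### 3.1 Quantile regression

Let $X=(Y,Z)$, fix $\tau\in(0,1)$, and put $\rho_\tau(u):=\{\tau-I(u\le0)\}u$. We take $m_\theta(y,z):=\rho_\tau(y-g_\theta(z))-\rho_\tau(y)$ and assume:

**(Q1)** The set $\Theta$ is compact and subanalytic, and $\{g_\theta\}$ is analytic with a constant envelope $H$.

**(Q2)** The conditional density $p(y|z)$ extends holomorphically in $y$ to a strip $|\operatorname{Im}y|<\delta$, where it is bounded uniformly in $z$.

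The model may be misspecified and overparametrized. In particular, (Q1) holds for the networks of Remark 2.3.

**Corollary 3.2** *Under (Q1) and (Q2), the conclusions of Theorem 2.2 hold. Suppose further that $g_{\theta_0}$ is the conditional $\tau$-quantile, that $p(g_{\theta_0}(z)|z)$ is bounded away from zero, and that $D$ takes arbitrarily small positive values. Then $\alpha=1$, so $E\hat b_n^*/b_n\to1$.*

**Proof:** Put $\Delta_\theta:=g_\theta-g_{\theta_0}$. The loss difference $m_\theta-m_{\theta_0}$ equals $-\tau\Delta_\theta$ when $y>H$, and $(1-\tau)\Delta_\theta$ when $y<-H$. Conditioning on $Z$ gives

$$\|f_\theta\|^2\ge P(w\Delta_\theta^2),\qquad w(z):=P(Y>H|z)\,P(Y<-H|z).$$

An analytic density has only isolated zeros, so $w>0$. By Lemma 2.1, the functions $\Delta_\theta/\|\Delta_\theta\|$ form a relatively compact set of unit vectors in $L^2(P)$. Hence $\|\Delta_\theta\|\le C\|f_\theta\|$, and Lemma 3.1 gives (i).

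For (ii), let $e$ be a finite sum of products of a bounded function of $z$ with $\cos\omega y$ or $\sin\omega y$, $\omega\in\mathbb R$. Such functions are dense in $L^2(P)$ and include the constants. The function

$$L_z(u):=\int\{\rho_\tau(y-u)-\rho_\tau(y)\}\,e(y,z)\,p(y|z)\,dy$$

satisfies $L_z(0)=0$, $|L_z'(0)|\le C$ and $L_z''(u)=e(u,z)p(u|z)$. It therefore extends holomorphically to the strip and is bounded on its bounded subsets, uniformly in $z$. By Cauchy's estimate, $|\operatorname{Im}g_\theta(z)|<\delta/2$ for all $z$ when $\theta$ is in a small complex neighborhood of $\Theta$. So $P(em_\theta)=E[L_Z(g_\theta(Z))]$ extends holomorphically to that neighborhood, and (ii) follows.

Under the additional assumptions, the conditional risk is convex in the fitted value and minimized at $g_{\theta_0}(z)$. Its second derivative is bounded above, and bounded away from zero near the minimizer, uniformly in $z$. Since $\Delta_\theta$ is bounded, $D(\theta)\asymp\|\Delta_\theta\|^2\asymp\|f_\theta\|^2$. Thus $s(r)\le C\sqrt r$, with the reverse bound along a sequence $r\to0$. This forces $\kappa=1/2$. $\square$

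### 3.2 EIC for likelihood models

Let $m_\theta=-\log q_\theta$ for positive densities $q_\theta$. We first consider a correctly specified model with arbitrary singularities.

**Corollary 3.3** *Let $\Theta$ be compact and subanalytic, and let $\{m_\theta\}$ be analytic with $P\exp(cH)<\infty$ for some $c>0$. Suppose that $P$ has density $q_{\theta_0}$ and that $D$ takes arbitrarily small positive values. Then $nb_n$ has a finite positive limit and $E\hat b_n^*/b_n\to1$.*

**Proof:** Put $g_\theta:=m_\theta-m_{\theta_0}$. Then $D(\theta)=P\{\exp(-g_\theta)-1+g_\theta\}$, which vanishes only when $\|g_\theta\|=0$. By compactness, $D(\theta)\to0$ implies $\|g_\theta\|\to0$. Lemma 2.1(a) and the exponential moment give $D(\theta)=\|g_\theta\|^2/2+O(\|g_\theta\|^3)$. Hence $\|f_\theta\|^2=\|g_\theta\|^2-D(\theta)^2\sim2D(\theta)$, and $\kappa=1/2$ as before. $\square$

This applies to Gaussian factor analysis and reduced rank regression, on compact semialgebraic parameter sets with nonsingular covariance matrices.

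We finally consider the normal mixture

$$q_\theta(x)=\sum_{j=1}^J\pi_j\,\varphi(x-\mu_j),\qquad x\in\mathbb R.$$

Here $\varphi$ is the standard normal density, $\pi$ ranges over the closed simplex, and $\mu_j\in[-a,a]$ for some $a>0$. Weights may vanish and means may coincide.

**Corollary 3.4** *Suppose that $P$ has an everywhere positive density and that $P\exp(c|x|)<\infty$ for all $c$. Then the conclusions of Theorem 2.2 hold for this model. If $P$ is itself such a mixture with fewer than $J$ components, then $\alpha=1$, $E\hat b_n^*/b_n\to1$, and $\hat b_n^*/b_n$ has a nondegenerate limit law, whereas $\tilde b_n/b_n\to1$ in probability.*

**Proof:** Choose a minimizer $\theta_0$ with a zero weight if there is one, and put $g_\theta:=q_\theta/q_{\theta_0}-1$. This family is analytic with $H(x)=C\exp(C|x|)$, and we may assume that $1+g_\theta\ge1/H$ on $\Theta$. Put

$$\bar g_\theta:=g_\theta-Pg_\theta,\qquad\tilde D(\theta):=-Pg_\theta+\|g_\theta\|^2/2.$$

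Since $m_\theta-m_{\theta_0}=-\log(1+g_\theta)$, Taylor's formula and Lemma 2.1(a) give

$$\|f_\theta+\bar g_\theta\|\le C\|g_\theta\|^2,\qquad|D(\theta)-\tilde D(\theta)|\le C\|g_\theta\|^3.\tag{3.1}$$

We claim that $\|g_\theta\|\le C\|\bar g_\theta\|$. Otherwise some sequence of functions $g_\theta/\|g_\theta\|$ would converge Lebesgue-almost everywhere to the constant $1$ or $-1$. These functions are bounded by $CH$ and integrate to zero against $q_{\theta_0}$, which contradicts dominated convergence.

By (3.1), $\|f_\theta\|\asymp\|g_\theta\|$ when $\|g_\theta\|$ is small. This extends to $\Theta$ by compactness, because $f_\theta=0$ implies $q_\theta=q_{\theta_0}$. Lemma 3.1 now gives (i), with $\ell(x,u)=-\log(1+u)$ continued linearly for $1+u<1/H(x)$. It remains to verify (P).

*Case 1: no minimizer has a zero weight.* Then no minimizer has two equal means, since these could be merged. For small $\eta>0$, the compact semialgebraic set

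$$\Theta_\eta:=\{\theta\in\Theta:\pi_j\ge\eta\text{ for all }j,\ |\mu_i-\mu_j|\ge\eta\text{ for }i\ne j\}$$

contains $\{D\le r_0\}$ for some $r_0>0$. So $s(r)$ and $\Psi(te)$ depend only on $\Theta_\eta$ when $r$ and $t$ are small.

On a small complex neighborhood of $\Theta_\eta$, the function $q_\theta(x)$ has a holomorphic logarithm bounded by $C(1+x^2)$. Indeed, for large $|x|$, the term with the extreme mean exceeds twice the sum of the others in modulus. For the remaining $x$, the claim follows from positivity and continuity. Thus $\{m_\theta\}$ is analytic on $\Theta_\eta$, and (P) follows as in Step 1.

*Case 2: $\theta_0$ has a zero weight.* Then $(1-t)q_{\theta_0}+t\varphi(\cdot-\mu)$ belongs to the model for $t\in[0,1]$ and $|\mu|\le a$. Optimality at $t=0$ gives $P\{\varphi(\cdot-\mu)/q_{\theta_0}\}\le1$. Hence $Pg_\theta\le0$ and $\tilde D(\theta)\ge\|g_\theta\|^2/2$ for all $\theta$. Moreover,

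$$D(\theta)=-Pg_\theta+P\{g_\theta-\log(1+g_\theta)\}$$

vanishes only when $\|g_\theta\|=0$. By compactness and (3.1), $D=(1+o(1))\tilde D$ as either of them tends to zero. Also $|\psi_e(\theta)+P(e\bar g_\theta)|\le C\tilde D(\theta)$ for each fixed $e\in L^2(P)$.

The functions $\tilde D$, $\|g_\theta\|^2$ and $P(e\bar g_\theta)$ are analytic in $\theta$. This gives the first part of (P), and shows that

$$\tilde\Psi_e(t):=\max_\theta\{-tP(e\bar g_\theta)-\tilde D(\theta)\}$$

is subanalytic. The maximizers for $\Psi(te)$ satisfy $D=O(t)$, and those for $\tilde\Psi_e(t)$ satisfy $\tilde D=O(t)$. Therefore, for every $\epsilon\in(0,1)$ and all small $t$,

$$(1+\epsilon)\,\tilde\Psi_e\Big(\frac t{1+\epsilon}\Big)\le\Psi(te)\le(1-\epsilon)\,\tilde\Psi_e\Big(\frac t{1-\epsilon}\Big).$$

This proves the second part of (P).

Now suppose that $P$ is a mixture in the model with fewer than $J$ components. We are in Case 2 with $Pg_\theta=0$. Thus $\tilde D=\|g_\theta\|^2/2$, which takes all small positive values, and $\alpha=1$. Furthermore,

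$$\Phi(e)=\lim_{t\downarrow0}t^{-2}\tilde\Psi_e(t)\le\|e\|^2/2.$$

Equality holds for $e=1-\varphi(\cdot-\mu)/q_{\theta_0}$ with $|\mu|\le a$, since $g_\theta=-te$ is then attainable. These functions span an infinite-dimensional space.

If $\Phi$ were quadratic, the nonnegative quadratic form $\|e\|^2/2-\Phi(e)$ would vanish on that space. Then $\Phi(e_j)=1/2$ along an orthonormal sequence $e_j$. But $e_j\to0$ in $\mathbb B$, because $\mathcal F$ is totally bounded. This contradicts the continuity of $\Phi$. Theorem 2.2(b)–(d) completes the proof. $\square$
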